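\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{How Well Pseudo-Independent Matrices\\ Can Approximate One Another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soloveychik and Tarokh studied the asymptotic independence, on average over the seeds, of circulant sign matrices of order $n=2^m-1$ built from different non-reciprocal primitive polynomials. We determine how badly independence can fail, in the least-squares sense, when the seeds are fixed. The largest correlation of two such matrices is $1/p+O(n^{-1/900})$, where $p$ is the least prime factor of $n$. For fixed $N$, as $m$ grows through the least favorable degrees, the smallest relative squared error with which one matrix can be approximated by a sum of fixed univariate polynomials in $N$ others has exact order $(\log N)^{-1/2}$. Along suitable degrees there are also arbitrarily slowly growing families that are pairwise asymptotically independent and yet asymptotically linearly dependent.
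\end{abstract}

\section{Introduction}
The spectrum of a large symmetric matrix with independent random signs follows the semicircular law \cite{wigner}. When such matrices must be generated cheaply and reproducibly, the random signs are replaced by pseudo-random ones. Soloveychik, Xiang, and Tarokh \cite{sxt} proposed for this purpose circulant matrices of order $n=2^m-1$ built from Golomb sequences. Each is specified by a primitive polynomial of degree $m$ and a seed. Chan \cite{chan} recently pointed out gaps in the moment computation of \cite{sxt}, identified the eigenvalues as twisted Kloosterman sums, and deduced the semicircular law for \emph{every} seed from a theorem of Katz \cite{katz}.

Soloveychik and Tarokh \cite{st} considered two such matrices whose polynomials are different and non-reciprocal. Their main statement is that the centered mixed moments, averaged over the seeds, tend to zero. A user of the construction works with fixed seeds, so one would like to remove the averaging, as was done for a single matrix.

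Our goal is to show that this is impossible and to measure the worst case. For all polynomials and all seeds, we prove that the correlation of two matrices is given by a greatest common divisor, up to a power saving. We also prove that a matrix is asymptotically orthogonal to the nonlinear part of any fixed polynomial in another (Proposition \ref{prop:all}). The largest correlation tends to $1/3$ along even $m$ and to zero along prime $m$. We then approximate one matrix $\A_0$ by $g_1(\A_1)+\dots+g_N(\A_N)$, with fixed polynomials $g_i$. For independent matrices the relative squared error could not fall below $1$. Here its smallest limiting value is $8/9$ for $N=1$, and has exact order $(\log N)^{-1/2}$ for $N\geqslant2$ (Proposition \ref{prop:family}). The examples require $m$ to be divisible by a number depending on $N$. The lower bound holds along all degrees.

Several ingredients come from earlier work. Helleseth \cite{helleseth} studied decimations of the form $n/3+2^j$ for the cross-correlation of Golomb sequences, and our two-matrix example uses the same type of decimation. Independence results for exponential sums at different powers of a character are known when the exponents are fixed \cite{katz,rojas}. Our exponents can be as large as $n$, where the Weil bound is trivial. For sparse polynomials this range was reached by Bourgain through sum-product estimates \cite{mordell,rings}. We expect that the first estimate of Proposition \ref{prop:all}, with an unspecified exponent, can also be derived from \cite{rings}; we give a direct proof by the method of \cite{bkt}. The second estimate concerns sheaves of higher rank, and we reduce it to sums of products of the kind studied in \cite{fkm}. The extremal families come from Selberg-type sieve weights, evaluated as in \cite{polymath}.

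Section \ref{sec:not} fixes the notation, and Section \ref{sec:con} describes the matrices and the sheaves attached to them. Sections \ref{sec:two} and \ref{sec:many} treat pairs and larger families. Section \ref{sec:conc} states what remains open.

\section{Notation}
\label{sec:not}
Let $q=2^m$, $n=q-1$, and $F=GF(q)$. Fix a primitive element $\alpha\in F$. Let $\psi(x)=(-1)^{\mathrm{Tr}_F(x)}$, where $\mathrm{Tr}_F$ is the trace to $GF(2)$, and put
\begin{equation}
\theta_a(x)=\psi\big(a(x+x^{-1})\big),\qquad a,x\in F^*.
\end{equation}
The average over $x\in F^*$ is written $\E_x$. For real symmetric $n\times n$ matrices, $\tr$ is the trace divided by $n$, and
\begin{equation}
\langle\A,\B\rangle=4\tr(\A\B),\qquad \|\A\|^2=\langle\A,\A\rangle.
\end{equation}
The Chebyshev polynomials $U_t(\cos\vartheta)=\sin((t+1)\vartheta)/\sin\vartheta$ are orthonormal for the semicircular law on $[-1,1]$, and $U_1(y)=2y$. Constants in $O(\cdot)$ may depend on the degrees $s,t$ and on any subscripts. They never depend on $m$, the primitive polynomials, or the seeds.

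\section{The Pseudo-Random Construction}
\label{sec:con}
\subsection{Golomb Sequences}
Every Golomb sequence of length $n$ has the form $\varphi(i)=\mathrm{Tr}_F(a\alpha^{di})$. The unit $d$ modulo $n$ determines the primitive polynomial, and $a\in F^*$ plays the role of the seed. The matrix of \cite{sxt,st} is
\begin{equation}
\A(d,a)=\Big\{\frac{(-1)^{\varphi(i-j)+\varphi(j-i)}}{2\sqrt n}\Big\}_{i,j=0}^{n-1}
=\Big\{\frac{\theta_a(\alpha^{d(i-j)})}{2\sqrt n}\Big\}_{i,j=0}^{n-1}.
\end{equation}
It satisfies $\|\A(d,a)\|=1$. The ensembles of \cite{st} also contain the negatives of these matrices, which we omit since they only change signs below. All the pairs $(\pm2^jd,a^{2^j})$ give the same matrix, and we call them its \emph{labels}. The polynomials of $\A(d,a)$ and $\A(e,b)$ are equal or reciprocal exactly when $e\equiv\pm2^jd \pmod n$ for some $j$.

\begin{definition}
A family of these matrices is admissible if their primitive polynomials are pairwise different and non-reciprocal.
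\end{definition}

\begin{definition}
The index of two units $d,e$ is $\ell(d,e)=n/\gcd(d-e,n)$. For $\A=\A(d,a)$ and another matrix $\B$ of the construction, let
\begin{equation}
\kappa(\A,\B)=\max\{1/\ell(d,e):\ (e,a)\text{ is a label of }\B\},
\end{equation}
with $\kappa(\A,\B)=0$ if $\B$ has no label with seed $a$.
\end{definition}
The index is the additive order of $d-e$ modulo $n$. It is unchanged when $d$ and $e$ are multiplied by the same unit, so $\kappa$ does not depend on the label chosen for $\A$.

\begin{lemma}
\label{lem:adm}
If $1<\ell(d,e)<\sqrt q-1$, then $\A(d,a),\A(e,b)$ is an admissible pair.
\end{lemma}
\begin{proof}
Suppose $e\equiv\pm2^jd$. Exchanging $d$ and $e$ if needed, assume $0\leqslant j\leqslant m/2$. Then $\ell(d,e)=n/\gcd(2^j\mp1,n)$ is either $1$ or at least $n/(\sqrt q+1)=\sqrt q-1$.
\end{proof}

\subsection{Eigenvalues and Trace Functions}
For a character $\chi$ of $F^*$, set $\lambda_a(\chi)=\frac1{2\sqrt q}\sum_x\chi(x)\theta_a(x)$. This number is real, equals $\lambda_a(\bar\chi)$, and lies in $[-1,1]$ by the Weil bound. For $t\geqslant1$ define $f_{t,a}$ on $F^*$ by
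\begin{equation}
\label{eq:f}
U_t(\lambda_a(\chi))=q^{-1/2}\sum_x\chi(x)f_{t,a}(x)\quad\text{for all }\chi.
\end{equation}
Then $f_{t,a}$ is real, $f_{t,a}(x)=f_{t,a}(x^{-1})$, and $f_{1,a}=\theta_a$.

By the \emph{complexity} of a sheaf on $\mathbb G_m$ we mean the sum of its rank, its number of singularities, and its Swan conductors. We write $[w]^*$ for pullback by $x\mapsto wx$, and $\cL_\eta$ for the Kummer sheaf of a character $\eta$. We use the following published facts.

\emph{Fact 1 (Deligne \cite{deligne}; see also \cite{fkm}).} Consider sheaves of bounded complexity that are lisse and pure of weight $0$ on a dense open subset of $\mathbb G_m/F$. The trace function of such a sheaf has sum $O(\sqrt q)$ if the sheaf has no geometric coinvariants. For two geometrically irreducible ones with trace functions $f,f'$, the sum $\sum f\overline{f'}$ is $O(\sqrt q)$ if they are not geometrically isomorphic, and $q+O(\sqrt q)$ if they are equal. The Lie algebra of the geometric monodromy group of a pure lisse sheaf is semisimple.

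\emph{Fact 2 (\cite[Chs.~2--8]{katz}).} Perverse sheaves on $\mathbb G_m/\bar F$ with no Kummer subobject or quotient form a Tannakian category under middle convolution $*$. The dimension of an object is its Euler characteristic. Convolution with the one-dimensional skyscraper $\delta_{1/w}$ is $[w]^*$, and twisting by $\cL_\eta$ is a tensor equivalence. The Tannakian group of a semisimple object has a number of connected components prime to the characteristic, hence odd here.

\emph{Fact 3 (\cite[Chs.~4, 5, 14]{katz}).} The object $\cN_a=\cL_{\psi(a(x+1/x))}(1/2)[1]$ is pure of weight $0$, has dimension $2$, and has geometric and arithmetic Tannakian group $SL_2$. It is totally wild at $0$ and $\infty$, so for every $\chi$ the sum of $\chi$ against the trace function of $\Sym^t\cN_a$ is $U_t(-\lambda_a(\chi))$. The same holds over every finite extension of $F$.

\begin{lemma}
\label{lem:sheaf}
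Up to sign, $f_{t,a}$ is the trace function of a geometrically irreducible middle extension sheaf $\cF_{t,a}$ of weight $0$ and complexity $O(1)$. In particular, $f_{t,a}=O(1)$. Moreover:
\begin{enumerate}
\item if $\cL_\eta\otimes\cF_{s,a}\cong[w]^*\cF_{t,b}$ geometrically, then $s=t$, $a=b$, $\eta=1$, and $w=1$;
\item if $t\geqslant2$, the geometric monodromy group of $\cF_{t,a}$ is infinite.
\end{enumerate}
\end{lemma}
\begin{proof}
The object $\Sym^t\cN_a$ is pure and geometrically irreducible of dimension $t+1\geqslant2$. It is therefore not a skyscraper and has the form $\cF_{t,a}(1/2)[1]$. Fact 3 and (\ref{eq:f}) identify the trace function. By the Euler--Poincar\'e formula, the Swan conductors and the drops in rank at points of $\mathbb G_m$ add up to $t+1$. The object is a subquotient of the $t$-th convolution power of $\cN_a$ with compact supports. Its rank is thus at most the sum of the Betti numbers of $\cL_{\psi(a\sum(x_i+1/x_i))}$ on a fiber $x_1\cdots x_t=z$, which is bounded in terms of $t$ \cite{betti}.

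1) Comparing dimensions gives $s=t$. Put $\cN'=\cN_a\otimes\cL_\eta$, and let $G\subset SL_2\times SL_2$ be the Tannakian group of $\cN'\oplus\cN_b$. It projects onto both factors. The assumed isomorphism makes $\delta_{1/w}$ a subobject of $\Sym^t\cN'*(\Sym^t\cN_b)^\vee$. This object would be irreducible if $G$ were the whole product. By Goursat's lemma, $G$ is then either the graph of an inner automorphism or the product of such a graph with $\{(1,\pm1)\}$. The latter has two components and is excluded by Fact 2. Hence $\cN'\cong\cN_b$, that is, $\cL_\eta\otimes\cL_{\psi((a+b)(x+1/x))}$ is geometrically trivial. This forces $a=b$ and $\eta=1$. Finally, $\delta_{1/w}$ is a character of $G\cong SL_2$, so $w=1$.

2) We have $U_t(y)=(2y)^t+\sum_{j\geqslant1}c_j(2y)^{t-2j}$ with integers $c_j$. In terms of convolution powers on $F^*$, this gives
\begin{equation}
q^{(t-1)/2}f_{t,a}=\theta_a^{*t}+\sum_{j\geqslant1}c_jq^j\theta_a^{*(t-2j)}.
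\end{equation}
Every value of $\theta_a^{*t}$ is a sum of $n^{t-1}$ signs, so the right-hand side takes odd integer values. For $t\geqslant2$, no value of $f_{t,a}$ is therefore an algebraic integer. The same is true over each finite extension of $F$.

Suppose the geometric monodromy group is finite, and take a Frobenius element at a closed point where the sheaf is lisse. It normalizes this group, so some power of it centralizes the group and is a scalar by Schur's lemma. The scalar has modulus $1$ by purity, and it is real because all Frobenius traces are real. The Frobenius element thus has finite order, and its trace is an algebraic integer. This is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:six}
Let $t\geqslant2$. For all but $O(n^3)$ tuples $(w_1,\dots,w_6)\in(F^*)^6$,
\begin{equation}
\label{eq:six}
\E_x\prod_{i=1}^6f_{t,a}(w_ix)=O(n^{-1/2}).
\end{equation}
\end{lemma}
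\begin{proof}
Write $\cF=\cF_{t,a}$. The Lie algebra $\g$ of its geometric monodromy group is semisimple, and it is non-zero by Lemma \ref{lem:sheaf}. View $\g$ as a geometric subsheaf of $\cF\otimes\cF^\vee$ on the lisse locus. Let $W$ be the set of $w$ for which $\g$ and $[w]^*\g$ share an irreducible constituent.

Each constituent is a non-zero ideal of $\g$, so it has rank at least $3$ and is not a Kummer sheaf. Its middle extension therefore defines an object of dimension $O(1)$ in the category of Fact 2. For two such objects, $[w]^*\mathcal B\cong\mathcal B'$ makes $\delta_{1/w}$ a subobject of $\mathcal B'*\mathcal B^\vee$. This can happen for at most $\dim\mathcal B\cdot\dim\mathcal B'$ values of $w$. Hence $|W|=O(1)$.

Join $i\neq j$ by an edge when $w_i/w_j\in W$. A graph on six vertices with no isolated vertex has at most three components, so only $O(n^3)$ tuples give such a graph. For any other tuple, say that vertex $1$ is isolated. The Lie algebra $\tilde\g$ of the geometric monodromy group of $\bigoplus_i[w_i]^*\cF$ is semisimple and projects onto each $\g_i=[w_i]^*\g$. Let $\mathfrak h$ be the unique ideal complementary to the kernel of $\tilde\g\to\g_1$. It is stable under monodromy and isomorphic to $\g_1$ as a representation. It has no constituent in common with $\g_i$ for $i\neq1$, so it projects to zero there.

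Thus $\mathfrak h$ acts on $\bigotimes_i[w_i]^*\cF$ through the first factor only. The invariants of $\g_1$ in that irreducible factor form a proper subrepresentation, so they vanish. By semisimplicity the tensor product has no geometric coinvariants, and Fact 1 gives (\ref{eq:six}).
\end{proof}

The characters of $F^*$ diagonalize all our matrices, and the eigenvalue of $\A(d,a)$ at $\chi$ is $\sqrt{q/n}\,\lambda_a(\chi^{1/d})$. For $\A=\A(d,a)$, $\B=\A(e,b)$, and $s,t\geqslant1$, Plancherel's identity gives
\begin{equation}
\label{eq:planch}
\tr\big(U_s(\A)U_t(\B)\big)=\E_xf_{s,a}(x^d)f_{t,b}(x^e)+O(1/n).
\end{equation}
Similarly $\tr U_t(\A)=q^{-1/2}f_{t,a}(1)+O(1/n)\to0$, which is the semicircular law of \cite{katz,chan}. Asymptotic independence in the sense of \cite{st} says exactly that the left-hand side of (\ref{eq:planch}) tends to zero for all $s,t\geqslant1$.

\section{Asymptotic Dependence of Two Matrices}
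\label{sec:two}
\subsection{Small Index}
\begin{prop}
\label{prop:small}
Let $\A=\A(d,a)$, $\B=\A(e,b)$, and $\ell=\ell(d,e)$. For $s,t\geqslant1$,
\begin{equation}
\tr\big(U_s(\A)U_t(\B)\big)=\frac{\one(s=t,\ a=b)}{\ell}+O(\ell n^{-1/2}).
\end{equation}
\end{prop}
\begin{proof}
Substituting $x^{1/d}$ for $x$ in (\ref{eq:planch}), we may assume $d=1$. The homomorphism $x\mapsto x^{e-1}$ maps $F^*$ onto the group of $\ell$-th roots of unity. Choose a preimage $x_w$ of each such root $w$. On the fiber over $w$ we have $x^e=wx$. Detecting the fibers by characters, we write the average in (\ref{eq:planch}) as
\begin{equation}
\frac1\ell\sum_{w^\ell=1}\ \sum_{\eta^\ell=1}\bar\eta(x_w)\,\E_x\,\eta(x)f_{s,a}(x)f_{t,b}(wx).
\end{equation}
By Fact 1 and Lemma \ref{lem:sheaf}, each inner average is $O(n^{-1/2})$, unless $w=1$, $\eta=1$, $s=t$, and $a=b$. In that case it is $1+O(n^{-1/2})$.
\end{proof}

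For example, if $a=b$ and $\ell=3$, the joint spectral law converges to a mixture. With probability $1/3$ the two eigenvalues are equal, and with probability $2/3$ they are independent.

\subsection{Arbitrary Index}
Proposition \ref{prop:small} says nothing once $\ell$ reaches $\sqrt n$. For the remaining range we use an inequality that removes one of the two exponents.

\begin{lemma}
\label{lem:moment}
Let $\nu:F^*\to F^r$ be one of the maps $x$, $x^{-1}$, or $(x,x^{-1})$. For a real function $h$ on $F^*$, a vector $\xi\in F^r$, and an even $k\geqslant2$,
\begin{equation}
\big(\E_x\psi(\xi\cdot\nu(x))h(x)\big)^k\leqslant\frac{q^r}{n^k}\sum_{\substack{u_1,\dots,u_k\in F^*\\ \sum\nu(u_i)=0}}\E_x\prod_{i=1}^kh(u_ix).
\end{equation}
\end{lemma}
\begin{proof}
The sum of the left-hand side over all $\xi$ is $q^rn^{-k}\sum\prod_ih(u_i)$, taken over the same tuples. This set of tuples is invariant under multiplication by any $x\in F^*$.
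\end{proof}

Let $V_k$ be the set of $u\in(F^*)^k$ with $\sum u_i=\sum u_i^{-1}=0$. Given $u+v\neq0$ and $u^{-1}+v^{-1}$, the product $uv$ is determined, so there are at most two pairs $(u,v)$. If $u+v=0$, then $u=v$ and $u^{-1}+v^{-1}=0$. Applying this to the last two coordinates gives $|V_k|\leqslant2n^{k-2}+n|V_{k-2}|$. Since $|V_2|=n$,
\begin{equation}
\label{eq:V}
|V_4|\leqslant3n^2,\qquad|V_6|\leqslant5n^4.
\end{equation}

For a unit $e$ modulo $n$, let $J(e)$ be the number of $u\in(F^*)^4$ with $\sum u_i=\sum u_i^e=0$. To bound it we use three facts about finite non-empty subsets of an abelian group of exponent $2$.
\begin{itemize}
\item If $H$ contains at least $|H|^3/\Delta$ quadruples with zero sum, where $\Delta\geqslant1$, then some $X\subset H$ has $|H|=O(\Delta|X|)$ and $|X+X|=O(\Delta^4|X|)$ \cite{schoen}.
\item Ruzsa's triangle inequality: $|X+Z||Y|\leqslant|X+Y||Y+Z|$ \cite{taovu}.
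\item If $|X+Y_i|\leqslant C_i|X|$ for all $i$, then $|Y_1+\dots+Y_k|\leqslant C_1\cdots C_k|X|$ \cite{ruzsa}.
\end{itemize}

\begin{lemma}
\label{lem:energy}
If $\gcd(e-2^j,n)\leqslant q^{5/6}$ for all $j$, then $J(e)=O(n^{3-1/224})$.
\end{lemma}
\begin{proof}
The set $H=\{(x,x^e):x\in F^*\}$ is a group of units of the ring $F\times F$. Write $J(e)=n^3/\Delta$. There are $X\subset H$ and $1\leqslant L=O(\Delta^4)$ with $|X|\geqslant n/L$ and $|X+X|\leqslant L|X|$. It suffices to derive a contradiction, for large $n$, from
\begin{equation}
\label{eq:L}
2^{18}L^{56}<n.
\end{equation}

Let $P=\{h\in H:|X\cap hX|\geqslant|X|^2/(2n)\}$. Then $1\in P$. Since $\sum_{h\in H}|X\cap hX|=|X|^2$, we also have $|P|\geqslant|X|/2$. For $h\in P$, the triangle inequality with $Y=X\cap hX$ gives
\begin{equation}
|X+hX|\leqslant\frac{|X+X|^2}{|X\cap hX|}\leqslant2L^2n\leqslant2L^3|X|.
\end{equation}
It also gives $|X+hh'X||X|\leqslant|X+hX||X+h'X|$ for all $h,h'\in H$. Hence $|X+hX|\leqslant(2L^3)^r|X|$ when $h$ is a product of $r$ elements of $P$.

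Let $z=h_1+\dots+h_k$ be a sum of such products with at most $18$ factors in total. By the third fact and (\ref{eq:L}),
\begin{equation}
|X+zX|\leqslant|X+h_1X+\dots+h_kX|\leqslant L(2L^3)^{18}|X|<|X|^2.
\end{equation}
If $z=(0,y)$ with $y\neq0$, then $(u,u^e)+z(v,v^e)=(u,u^e+yv^e)$ determines $u$ and $v$, so $|X+zX|=|X|^2$. Thus $z$ cannot have this form. For the projection $S\subset F^*$ of $P$ to the first coordinate, we have shown:

\begin{itemize}
\item[$(\star)$] If a sum of products of elements of $S$, with at most $18$ factors in total, vanishes, then so does the sum of the $e$-th powers of these products.
\end{itemize}

For large $n$ we have $|S|\geqslant n/(2L)>q^{5/6}$. By the Cauchy--Schwarz inequality, $|\sum_{v,v'\in S}\psi(\xi vv')|\leqslant\sqrt q\,|S|$ for $\xi\neq0$. Every $x\in F$ therefore has at least $|S|^6/q-q^{3/2}|S|^3>0$ representations $x=\sum_{i=1}^3v_iv_i'$ with $v_i,v_i'\in S$. Put
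\begin{equation}
\tau(x)=\sum_{i=1}^3(v_iv_i')^e.
\end{equation}
Using $(\star)$ with $12$, $18$, and $15$ factors, respectively, we see that $\tau$ is well defined, is additive, and satisfies $\tau(vx)=v^e\tau(x)$ for $v\in S$. The last two properties imply $\tau(xy)=\tau(x)\tau(y)$. Also $\tau(1)=1$, since $1=1+1+1$. So $\tau$ is a field automorphism $x\mapsto x^{2^j}$, and $v^e=v^{2^j}$ on $S$. This gives $\gcd(e-2^j,n)\geqslant|S|>q^{5/6}$, a contradiction.
\end{proof}

\begin{prop}
\label{prop:all}
For any two matrices $\A,\B$ of the construction, with arbitrary primitive polynomials of degree $m$ and arbitrary seeds,
\begin{align}
\langle\A,\B\rangle&=\kappa(\A,\B)+O(n^{-1/900}),\label{eq:lin}\\
\langle\A,U_t(\B)\rangle&=O(n^{-1/12}),\qquad t\neq1.\label{eq:nonlin}
\end{align}
\end{prop}
\begin{proof}
Changing the primitive element, assume $\A=\A(1,a)$ and $\B=\A(e,b)$.

We begin with (\ref{eq:nonlin}). For $t=0$ it follows from $\tr\A=1/(2\sqrt n)$. For $t\geqslant2$, Lemma \ref{lem:moment} with $\nu(x)=(x,x^{-1})$ and $k=6$ gives
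\begin{equation}
\big(\E_x\theta_a(x)f_{t,b}(x^e)\big)^6\leqslant\frac{q^2}{n^6}\sum_{u\in V_6}\E_x\prod_{i=1}^6f_{t,b}(u_i^ex),
\end{equation}
where we replaced $x^e$ by $x$ in the inner average. The map $u\mapsto(u_i^e)_i$ is injective. By Lemma \ref{lem:six} and (\ref{eq:V}), the right-hand side is $O(n^{-4}(n^{7/2}+n^3))=O(n^{-1/2})$. Now apply (\ref{eq:planch}).

For (\ref{eq:lin}), note that $\langle\A,\B\rangle=\E_x\theta_a(x)\theta_b(x^e)$, and set
\begin{equation}
T(\xi,\beta,\gamma)=\E_x\psi(\xi x+\beta x^e+\gamma x^{-e}).
\end{equation}
The Weil bound for Kloosterman sums gives $T(0,\beta,\gamma)=O(n^{-1/2})$ unless $\beta=\gamma=0$. If $\beta\gamma\neq0$, then Lemma \ref{lem:moment} with $\nu(x)=x$ yields
\begin{equation}
\label{eq:tri}
T(\xi,\beta,\gamma)^4\leqslant\frac q{n^4}\sum_{\sum u_i=0}T\Big(0,\ \beta\sum u_i^e,\ \gamma\sum u_i^{-e}\Big)=O(n^{-1/2}),
\end{equation}
because both inner sums vanish for at most $|V_4|$ quadruples. Next apply Lemma \ref{lem:moment} with $\nu(x)=x^{-1}$ and $h(x)=\psi(ax)\theta_b(x^e)$:
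\begin{equation}
\langle\A,\B\rangle^4\leqslant\frac q{n^4}\sum_{\sum u_i^{-1}=0}T\Big(a\sum u_i,\ b\sum u_i^e,\ b\sum u_i^{-e}\Big).
\end{equation}
The last two arguments of $T$ are both non-zero except for at most $J(e)+J(-e)$ quadruples. By (\ref{eq:tri}),
\begin{equation}
\label{eq:red}
\langle\A,\B\rangle^4=O\big(n^{-1/8}+n^{-3}(J(e)+J(-e))\big).
\end{equation}

Write $\kappa=\kappa(\A,\B)$. There are three cases.
\begin{enumerate}
\item $\kappa>n^{-1/6}$. Proposition \ref{prop:small}, applied to the label attaining $\kappa$, gives $\langle\A,\B\rangle=\kappa+O(n^{-1/3})$.
\item $\kappa\leqslant n^{-1/6}$, and some label $(e',b')$ of $\B$ has $\ell(1,e')<n^{1/6}$. Then $b'\neq a$, and Proposition \ref{prop:small} gives $\langle\A,\B\rangle=O(n^{-1/3})$.
\item Every label of $\B$ has $\ell(1,e')\geqslant n^{1/6}$, so again $\kappa\leqslant n^{-1/6}$. Then Lemma \ref{lem:energy} applies to both $e$ and $-e$, and (\ref{eq:red}) gives $\langle\A,\B\rangle=O(n^{-1/896})$.
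\end{enumerate}
In each case (\ref{eq:lin}) follows.
\end{proof}

\begin{corollary}
\label{cor:third}
Let $p$ be the least prime factor of $n$. As $m\to\infty$, the maximum of $|\langle\A,\B\rangle|$ over admissible pairs is $1/p+O(n^{-1/900})$. It tends to $1/3$ along even $m$ and to zero along prime $m$.
\end{corollary}
\begin{proof}
For an admissible pair every index is a divisor of $n$ greater than $1$, so $\kappa\leqslant1/p$. This gives the upper bound. The lower bound is trivial if $p>n^{1/6}$. Otherwise, at least one of $1+n/p$ and $1+2n/p$ is not divisible by $p$, and is therefore a unit $e$ with $\ell(1,e)=p$. For large $m$ the pair $\A(1,a),\A(e,a)$ is admissible by Lemma \ref{lem:adm}, and it has $\kappa=1/p$. Finally, $p=3$ for even $m$. For prime $m$ the order of $2$ modulo $p$ is $m$, so $p>m$.
\end{proof}

\section{Asymptotic Dependence of Several Matrices}
\label{sec:many}
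We now ask how far these correlations can accumulate.
\begin{definition}
For $N\geqslant1$, let
\begin{equation}
D_N=\inf_{g_1,\dots,g_N}\ \liminf_{m\to\infty}\ \min\Big\|\A_0-\sum_{i=1}^Ng_i(\A_i)\Big\|^2.
\end{equation}
The infimum is over real univariate polynomials, and the minimum is over admissible families $\A_0,\dots,\A_N$ of order $2^m-1$.
\end{definition}
If every admissible pair were asymptotically independent, $D_N$ would equal $1$. Proposition \ref{prop:all} will reduce $D_N$ to a quadratic form. Let $\Omega$ be the group of elements of odd order in $\mathbb Q/\mathbb Z$. For a finitely supported $c:\Omega\to\mathbb R$, put
\begin{equation}
K(x)=\frac1{\ord(x)},\qquad Q(c)=\sum_{x,x'}c(x)c(x')K(x-x').
\end{equation}

\begin{lemma}
\label{lem:lower}
If $c(0)=1$ and $c$ is supported on at most $N+1$ points, then
\begin{equation}
Q(c)\geqslant\prod_p\Big(1+\frac1{2(p-1)}\Big)^{-1},
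\end{equation}
where the product is over the first $N$ odd primes.
\end{lemma}
\begin{proof}
Let $G=\prod_pG_p$ be a finite subgroup containing the support, with $G_p$ cyclic of order $p^k>1$. On $G$ we have $K(x)=\prod_pK_p(x_p)$, where
\begin{equation}
K_p(x)=p^{-k}+\Big(1-\frac1p\Big)\sum_{j=0}^{k-1}p^{-j}\one(p^jx=0).
\end{equation}
We define Fourier transforms by sums over the group, and write $\E$ for the average over characters. The transform of $p^{-j}\one(p^jx=0)$ is the indicator of the characters trivial on the subgroup of order $p^j$. Hence $\hat K_p\geqslant1-1/p$ everywhere, and $\hat K_p\geqslant2(1-1/p)$ on a fraction $1/p$ of the characters. It follows that
\begin{equation}
\E\,\hat K_p^{-1}\leqslant1+\frac1{2(p-1)},\qquad \E\,\hat K_p=K_p(0)=1.
\end{equation}

For each non-zero point of the support, choose a prime dividing its order. This gives a set $\mathcal P$ of at most $N$ odd primes. The function
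\begin{equation}
h(x)=\prod_{p\in\mathcal P}\one(x_p=0)\prod_{p\notin\mathcal P}K_p(x_p)
\end{equation}
equals $1$ at $0$ and vanishes on the rest of the support. By Plancherel's identity and the Cauchy--Schwarz inequality,
\begin{equation}
1=\Big(\sum_xc(x)h(x)\Big)^2\leqslant\E\big[|\hat c|^2\hat K\big]\,\E\big[|\hat h|^2/\hat K\big]\leqslant Q(c)\prod_{p\in\mathcal P}\Big(1+\frac1{2(p-1)}\Big).
\end{equation}
The last product is largest when $\mathcal P$ consists of the first $N$ odd primes.
\end{proof}

\begin{lemma}
\label{lem:upper}
Let $y\geqslant2$ and $R\geqslant3$. There is a function $c$ with $c(0)=1$ and $Q(c)=O_y((\log R)^{-1/2})$, supported on at most $R^2$ points whose orders have no prime factor $\leqslant y$.
\end{lemma}
\begin{proof}
Fix a smooth real function $\Phi$ supported in $[-1,1]$ with $\Phi(0)=1$. If $r=\ord(x)$ is squarefree and has no prime factor $\leqslant y$, put
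\begin{equation}
c(x)=\Phi\Big(\frac{\log r}{\log R}\Big)\prod_{p\mid r}\frac{-1}{2(p-1)}.
\end{equation}
Otherwise put $c(x)=0$. The support consists of points of order at most $R$, and there are at most $R^2$ of these.

Write $\exp(u)\Phi(u)=\int\Psi(v)\exp(-iuv)\,dv$ with $\Psi$ rapidly decreasing. Set $z=(1+iv)/\log R$ and $z'=(1+iv')/\log R$. Then $\Phi(\log r/\log R)=\int\Psi(v)r^{-z}dv$. After this substitution, the sum defining $Q(c)$ converges absolutely and factors over the primes $p>y$.

We compute the factor at $p$. The pair $x_p=x_p'=0$ contributes $1$. The pairs with $x_p\neq0=x_p'$ contribute $-\frac12p^{-1-z}$, and the reversed pairs contribute $-\frac12p^{-1-z'}$. The pairs with both components non-zero contribute
\begin{equation}
\frac{p^{-z-z'}}{4(p-1)^2}\Big(p-1+\frac{(p-1)(p-2)}p\Big)=\frac12p^{-1-z-z'}.
\end{equation}
Therefore
\begin{equation}
Q(c)=\iint\Psi(v)\Psi(v')\prod_{p>y}\Big(1-\frac1{2p^{1+z}}-\frac1{2p^{1+z'}}+\frac1{2p^{1+z+z'}}\Big)\,dv\,dv'.
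\end{equation}
Taking logarithms and comparing with the Riemann zeta function shows that the product is
\begin{equation}
O_y\bigg(\Big|\frac{\zeta(1+z+z')}{\zeta(1+z)\zeta(1+z')}\Big|^{1/2}\bigg).
\end{equation}
The numerator is $O(\log R)$. We also have $1/\zeta(1+z)=O((1+v^2)/\log R)$. Indeed, for $|z|\leqslant1$ this reciprocal is $O(|z|)$. For $|z|>1$ its modulus is at most $\zeta(1+1/\log R)=O(\log R)$, while $1+v^2>(\log R)^2$. Integrating against $\Psi$ completes the proof.
\end{proof}

\begin{prop}
\label{prop:family}
We have $D_1=8/9$. There are absolute constants $C_1,C_2>0$ such that, for all $N\geqslant2$,
\begin{equation}
\frac{C_1}{\sqrt{\log N}}\leqslant D_N\leqslant\frac{C_2}{\sqrt{\log N}}.
\end{equation}
The upper bound is achieved with linear $g_i$ and equal seeds.
\end{prop}
\begin{proof}
Write each $g_i$ as a multiple of $U_1$ plus a combination $h_i$ of the $U_t$ with $t\neq1$. By (\ref{eq:nonlin}), $\langle\A_j,h_i(\A_i)\rangle\to0$ for all $i,j$, uniformly over the families. Deleting the $h_i$ therefore does not increase the limiting error. So it suffices to consider $\|\sum_{i=0}^Nc_i\A_i\|^2$ with fixed real $c_i$ and $c_0=1$. For $N=1$ this equals $1+2c_1\langle\A_0,\A_1\rangle+c_1^2$, and Corollary \ref{cor:third} gives $D_1=8/9$.

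\emph{Lower bound.} Take any sequence of admissible families with $m\to\infty$, and pass to a subsequence along which every $\kappa(\A_i,\A_j)$ converges. Let $I$ be the set of $i$ with $\lim\kappa(\A_0,\A_i)>0$, so that $0\in I$. Fix a label $(d_0,a)$ of $\A_0$. Each $\A_i$ with $i\in I$ has a label $(d_i,a)$ for which $\ell(d_0,d_i)$ is bounded. Along a further subsequence, the points
\begin{equation}
x_i=(d_i-d_0)/n\in\Omega,\qquad i\in I,
\end{equation}
are constant. They are distinct by admissibility, and $x_0=0$. Proposition \ref{prop:small} gives $\langle\A_i,\A_j\rangle\to K(x_i-x_j)$ for $i,j\in I$.

Now let $i\in I$ and $j\notin I$. If $\lim\kappa(\A_i,\A_j)$ were positive, $\A_j$ would have a label $(d_j,a)$ with $\ell(d_i,d_j)$ bounded. Then $\ell(d_0,d_j)\leqslant\ell(d_0,d_i)\ell(d_i,d_j)$ would be bounded too, contrary to $j\notin I$. Hence $\langle\A_i,\A_j\rangle\to0$ by (\ref{eq:lin}). With $c(x_i)=c_i$ for $i\in I$, we obtain
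\begin{equation}
\Big\|\sum_{i=0}^Nc_i\A_i\Big\|^2\geqslant\Big\|\sum_{i\in I}c_i\A_i\Big\|^2-o(1)=Q(c)-o(1).
\end{equation}
Lemma \ref{lem:lower} and Mertens' estimate $\sum_{p\leqslant u}1/p=\log\log u+O(1)$ give the lower bound.

\emph{Upper bound.} Take $c$ from Lemma \ref{lem:upper}, and let $\Lambda$ be the least common multiple of the orders in its support. Let $m$ run through the multiples of the order of $2$ modulo $\Lambda^2$. Then $\Lambda^2\mid n$, so every prime factor of $n$ divides $n/\Lambda$. For each $x$ in the support,
\begin{equation}
\label{eq:real}
d_x=1+nx \bmod n
\end{equation}
is consequently a unit, and $\ell(d_x,d_{x'})=\ord(x-x')\leqslant\Lambda$. By Lemma \ref{lem:adm}, the matrices $\A(d_x,1)$ form an admissible family for large $m$. By Proposition \ref{prop:small},
\begin{equation}
\label{eq:limit}
\Big\|\sum_xc(x)\A(d_x,1)\Big\|^2\to Q(c).
\end{equation}
For $N\geqslant9$, choose $y=2$ and $R=\sqrt N$. The number of primitive polynomials of degree $m$ tends to infinity, so we can enlarge the family to $N+1$ admissible members, giving the new ones zero coefficients. For $N<9$, use $D_N\leqslant1$.
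\end{proof}

The approximation survives even when every individual pair becomes independent.

\begin{corollary}
Let $N(m)\to\infty$, however slowly. For infinitely many $m$ there are admissible families $\A_0,\dots,\A_k$ with $k\leqslant N(m)$ such that, along these $m$,
\begin{equation}
\max_{i\neq j}\big|\tr\big(U_s(\A_i)U_t(\A_j)\big)\big|\to0\quad\text{for all fixed }s,t\geqslant1,
\end{equation}
while the distance from $\A_0$ to the linear span of $\A_1,\dots,\A_k$ tends to zero.
\end{corollary}
\begin{proof}
For each integer $y\geqslant2$, choose $R$ in Lemma \ref{lem:upper} so that $Q(c)<1/y$. Use the family given by (\ref{eq:real}). Take $m>y$ so large that the family is admissible, $N(m)\geqslant R^2$, $\Lambda n^{-1/2}<1/y$, and the left-hand side of (\ref{eq:limit}) is below $2/y$. The index of any two distinct members lies between $y$ and $\Lambda$. By Proposition \ref{prop:small}, their mixed moments are $O(1/y)$. Now let $y\to\infty$.
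\end{proof}

\section{Conclusions}
\label{sec:conc}
The averaged statement of \cite{st} is not contradicted by our examples, but it cannot be extended to all seeds. In the worst case, a fixed polynomial in one other matrix accounts for exactly $1/9$ of the variance in the limit. A sum of such polynomials in $N$ others can leave a fraction of order $(\log N)^{-1/2}$ unexplained, and no smaller order is possible.

We have not estimated $\tr(U_s(\A)U_t(\B))$ for arbitrary pairs when both $s,t\geqslant2$. Thus, along prime $m$ we prove that all admissible pairs are asymptotically uncorrelated, but we do not prove that they are asymptotically independent. We have not tried to optimize the exponents $1/900$ and $1/12$.

\end{document}
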